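\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathtt{D}}
\newcommand{\G}{\mathcal{G}}

\title{\large\bf A SHORT PROOF OF CONSISTENCY AND ASYMPTOTIC NORMALITY
FOR ESTIMATORS BASED ON FIRST EXIT TIMES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Londo\~no's limit theorem for recursive
estimators of a diffusion observed at first exit times. A single pathwise
inequality compares the estimation error with the sample mean of the noise.
Summing it gives almost sure consistency, and summing it with weights reduces
asymptotic normality to that of the sample mean. The proof uses no martingale
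convergence theorem, no truncation and no moment of the estimators, and it
works under weaker hypotheses than the original ones.\newline
{\bf AMS Subj. Classification: }62M05, 62L20.
\end{abstract}

\section{Introduction}\label{S:intro}

In this paper we give a new proof of the main limit theorem of Londo\~no
\cite[Theorem 3]{Lon}. The theorem concerns a Robbins--Monro \cite{RM}
estimator of a scalar parameter of a diffusion that is observed at exit times.
It states that the error, multiplied by $\sqrt n$, is asymptotically normal
with an explicit variance. We prove it in full, together with the almost sure
consistency of the estimator.

Asymptotic normality of stochastic algorithms goes back to Chung \cite{Ch54},
Sacks \cite{Sa} and Fabian \cite{Fa}. Kersting \cite{Ke} and Ruppert \cite{Ru}
approximate the iterates almost surely by weighted sums of the noise. Sharia
\cite{Sh} gives conditions for a recursive estimator to be asymptotically
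linear. Zhang \cite{Zh} starts from a convergent algorithm and obtains
normality, assuming differentiability only at the root, by summation by parts
and estimates for random products. Convergence itself is usually proved
beforehand by the supermartingale method of Gladyshev \cite{Gl} and of Robbins
and Siegmund \cite{RS}. The proof in \cite{Lon} uses quasi-martingale
convergence, a decomposition into four terms in the manner of Sacks, a mean
square rate for the estimator, and a martingale central limit theorem.

The argument closest to ours is Fabian's, in the scalar form given by Renlund
\cite[Theorem 1]{Re}. It compares the algorithm with a linear one, and our
identity~(\ref{E:difference}) is a version of equation (2.16) of \cite{Re}.
Averaging the noise is also a known device; see Ljung \cite{Lj} and Tsitsiklis
\cite{Ts}. Bravo and Cominetti \cite{BC} and Chandak \cite{Cha} subtract the
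averaged noise to get error bounds for nonexpansive and contractive maps. For
the noise alone we divide by a product of conditional characteristic
functions, as in Jacod et al \cite{JKM} and Jakubowski \cite{Ja}.

The simplification lies in the use made of the comparison. Fabian's route
needs consistency as an input. It then takes expectations in the recursion for
the difference, which in \cite{Re} requires Egorov's theorem, an adapted
modification of the algorithm, Chung's lemma on numerical recursions, and a
return to the original algorithm. We sum the recursion along each path
instead. This yields consistency as well, so the supermartingale argument is
not needed. Expectations are taken only of the noise, so the other four steps
are not needed either. The theorems of Fabian and Zhang allow general gains
and dimensions; we take advantage of the scalar parameter and of the
normalization in \cite{Lon}.

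The paper is organized as follows. Section~\ref{S:construction} defines the
estimators. Section~\ref{S:consistent} derives the basic inequality and treats
consistency. It also shows that the general convergence criterion
\cite[Theorem 1]{Lon}, which we do not use, is false as printed, and corrects
it. Section~\ref{S:normal} contains the main theorem, and
Section~\ref{S:examples} applies it to two interest rate models. The proofs
are in the Appendix.

\section{Construction of Estimators}\label{S:construction}

Let $S\subset\R$ be an interval. Let $(X_t)$ be the coordinate process on
$C([0,\infty),S)$, with its right continuous filtration $(\mathcal F_t)$ and
shift operators $(\vartheta_t)$. We are given laws $\PP^\theta_x$,
$\theta\in\R$, $x\in S$, a true parameter $\theta^*$, and an arbitrary initial
distribution $\mu$. We write $\PP_x=\PP_x^{\theta^*}$ and
$\PP=\int\PP_x\,d\mu(x)$. For a finite set $\D\subset S$ of at least two
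levels, put
\[
\tau_1=\inf\{t\ge0: X_t\in\D\},\qquad
\tau_{n+1}=\inf\{t\ge\tau_n: X_t\in\D\setminus\{X_{\tau_n}\}\},
\]
and write $J_n=X_{\tau_n}$, $\G_n=\mathcal F_{\tau_n}$.

\begin{condition}\label{C:process}
$(X_t,\mathcal F_t,\PP_x)$ is a strong Markov process. It is recurrent in the
sense that each level of $\D$ is reached almost surely from each starting
point.
\end{condition}

The times $\tau_n$ are then finite, and $(J_n)$ is a Markov chain. By
continuity of the paths $\tau_n\to\infty$, so the first visit to any level
occurs at one of these times. Hence the chain is irreducible. We denote its
stationary distribution by $(p_d)_{d\in\D}$.

Let $Y$ be a real $\mathcal F_{\tau_2}$ measurable random variable with finite
means $\eta(\theta,d)=\E^\theta_dY$. The observations are $Y_2=Y$ and
$Y_{n+1}=Y\circ\vartheta_{\tau_n}$ for $n\ge2$. Thus $Y_{n+1}$ is $\G_{n+1}$
measurable.

\begin{condition}\label{C:moment}
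For each $d\in\D$ we have $\E_dY^2<\infty$, and the following hold.
\begin{enumerate}
\item The function $\eta(\cdot,d)$ is continuous, takes the value
$\eta(\theta^*,d)$ only at $\theta^*$, and is differentiable at $\theta^*$
with $\alpha(d)=-(\partial\eta/\partial\theta)(\theta^*,d)\ne0$.
\item There are constants $L,L'$ with
$|\eta(\theta,d)-\eta(\theta^*,d)|\le L|\theta-\theta^*|+L'$ for all $\theta$.
\end{enumerate}
\end{condition}

Starting from any real random variable $\Theta_1$, the estimators of
\cite[Theorem 3]{Lon} are given by
\begin{equation}\label{E:estimator}
\Theta_{n+1}=\Theta_n-\frac1n\,
\frac{Y_{n+1}-\eta(\Theta_n,J_n)}{\alpha(J_n)},\qquad n\ge1.
\end{equation}
To separate the drift from the noise, define
\[
a(t,d)=\frac{\eta(\theta^*,d)-\eta(\theta^*+t,d)}{\alpha(d)\,t}\quad(t\ne0),
\qquad a(0,d)=1.
\]
By Condition~\ref{C:moment}, $a(\cdot,d)$ is continuous and has no zero, so it
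is positive. For $|t|\ge1$ it is at most $(L+L')/|\alpha(d)|$. Since $\D$ is
finite, there is a constant $C\ge2$ such that, for every $d\in\D$,
\begin{equation}\label{E:slope}
a(\cdot,d)\text{ is continuous},\qquad 0<a(\cdot,d)\le C,\qquad a(0,d)=1.
\end{equation}
With the notation
\[
T_n=\Theta_n-\theta^*,\qquad a_n=a(T_n,J_n),\qquad
\xi_n=\frac{\eta(\theta^*,J_n)-Y_{n+1}}{\alpha(J_n)},
\]
equation~(\ref{E:estimator}) reads
\begin{equation}\label{E:error}
T_{n+1}=T_n+\frac{\xi_n-a_nT_n}{n}.
\end{equation}
We use this only for $n\ge2$. The first observation need not be centered or
even integrable when $X_0\notin\D$, but it enters only through $T_2$, which
may be arbitrary.

\section{Consistent Estimation}\label{S:consistent}

Define the sample mean of the noise, and its difference from the error, by
\[
A_2=0,\qquad A_{n+1}=\frac{\xi_2+\dots+\xi_n}{n},\qquad R_n=T_n-A_n
\qquad(n\ge2).
\]
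Then $A_{n+1}=A_n+(\xi_n-A_n)/n$. When this is subtracted from
equation~(\ref{E:error}), the term $\xi_n$ cancels:
\begin{equation}\label{E:difference}
R_{n+1}=\Bigl(1-\frac{a_n}{n}\Bigr)R_n+\frac{1-a_n}{n}A_n.
\end{equation}
Hence, on every path,
\begin{equation}\label{E:basic}
|R_{n+1}|\le\Bigl(1-\frac{a_n}{n}\Bigr)|R_n|+\frac{|1-a_n|}{n}|A_n|
\qquad\text{for }n\ge C.
\end{equation}
This is the only estimate for the algorithm that we need. Its first
consequence is deterministic.

\begin{theorem}\label{T:consistent}
Let $a$ satisfy~(\ref{E:slope}). Let $J_n\in\D$ and $\xi_n,T_n\in\R$, $n\ge2$,
be sequences that satisfy equation~(\ref{E:error}) with $a_n=a(T_n,J_n)$. If
$A_n\to0$ and $\sum_n|A_n|/n<\infty$, then $T_n\to0$.
\end{theorem}

The rest of this section is not needed for the main theorem. In \cite{Lon}
consistency is deduced from a criterion for general step sizes, Theorem 1 of
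that paper. In our notation it concerns real sequences $\Theta_n$, $Z_n$ and a
$\D$ valued sequence $J_n$, adapted to an arbitrary filtration $(\G_n)$, with
$\E\Theta_1^2<\infty$ and
\[
\Theta_{n+1}=\Theta_n-\gamma_nH(\Theta_n,J_n)V(\Theta_n,J_n,Z_{n+1}).
\]
Here $H$ and $V$ are measurable, $|H|=1$, and the hypotheses are:
\begin{enumerate}
\item[(a)] Given $\G_n$, the variable $V(\Theta_n,J_n,Z_{n+1})$ has mean
$\overline V(\Theta_n,J_n)$ and second moment $S^2(\Theta_n,J_n)$, where
$S^2(\theta,d)\le K(1+(\theta-\theta^*)^2)$.
\item[(b)] $g(\theta,d)=(\theta-\theta^*)H(\theta,d)\overline V(\theta,d)$ is
nonnegative.
\item[(c)] The $\gamma_n$ are positive and decreasing,
$\sum_n\gamma_n^2<\infty$, and $\sum_k\gamma_{n_k}=\infty$ for a given
increasing sequence $(n_k)$.
\item[(d)] $\liminf_k\inf_{|\theta-\theta^*|\ge\varepsilon}
\E g(\theta,J_{n_k})>0$ for each $\varepsilon>0$.
\end{enumerate}
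These hypotheses do not imply $\Theta_n\to\theta^*$. Let $J,Z_1,Z_2,\dots$ be
independent and uniform on $\D=\{0,1\}$, with
$\G_n=\sigma(J,Z_1,\dots,Z_n)$. Take $J_n=J$, $H=1$,
$V(\theta,d,z)=d\theta+2z-1$, $\theta^*=0$, $\Theta_1=1$, $\gamma_n=1/n$ and
$n_k=k$. Then $S^2(\theta,d)=d\theta^2+1$, $g(\theta,d)=d\theta^2$ and
$\E g(\theta,J_n)=\theta^2/2$, so (a)--(d) hold. But given $J=0$, the sequence
$\Theta_n=1-\sum_{k<n}(2Z_{k+1}-1)/k$ converges in $L^2$ to a limit with mean
$1$.

Hypothesis (d) ignores the dependence between $\Theta_n$ and $J_n$. Once its
expectation is taken conditionally on the estimator, the classical argument of
\cite{Gl,RS} applies.

\begin{proposition}\label{P:repair}
Assume (a)--(c). Suppose that for each $\varepsilon>0$ there is $\delta>0$
such that, for all large $k$,
\[
\E\bigl(g(\Theta_{n_k},J_{n_k})\mid\Theta_{n_k}\bigr)\ge\delta
\quad\text{almost surely on }\{|\Theta_{n_k}-\theta^*|\ge\varepsilon\}.
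\]
Then $\Theta_n\to\theta^*$ almost surely.
\end{proposition}

The corrected hypothesis holds whenever each function
$H(\cdot,d)\overline V(\cdot,d)$ is strictly increasing and vanishes at
$\theta^*$. This is the situation for which the criterion is intended in
\cite{Lon}.

\section{Asymptotic Normality}\label{S:normal}

Once $T_n\to0$, the factor $|1-a_n|$ in inequality~(\ref{E:basic}) tends to
zero. A second summation then shows that $R_n$ is negligible on the scale
$n^{-1/2}$.

\begin{theorem}\label{T:linear}
Let $a$ satisfy~(\ref{E:slope}). Let $J_n\in\D$ and $\xi_n,T_n\in\R$, $n\ge2$,
be random variables that satisfy equation~(\ref{E:error}) with
$a_n=a(T_n,J_n)$. Assume that, for some constant $c$,
\begin{equation}\label{E:noise}
A_n\to0\text{ almost surely},\qquad \E|A_n|\le c\,n^{-1/2}\quad(n\ge2).
\end{equation}
Then $T_n\to0$ almost surely, and $\sqrt n\,(T_n-A_n)\to0$ in probability.
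\end{theorem}

No filtration appears in this statement. The Markov property is needed only to
study the sample mean $A_n$, and this gives the main theorem.

\begin{theorem}\label{T:main}
Assume Conditions~\ref{C:process} and~\ref{C:moment}. For every initial
distribution $\mu$ and every real random variable $\Theta_1$, the
estimators~(\ref{E:estimator}) converge to $\theta^*$ almost surely, and
$\sqrt n\,(\Theta_n-\theta^*)$ converges in distribution to the normal law
with mean zero and variance
\[
\sigma^2=\sum_{d\in\D}p_d\,\frac{\mathrm{Var}_d(Y)}{\alpha^2(d)}.
\]
\end{theorem}

Theorem~\ref{T:main} contains \cite[Theorem 3]{Lon}. Hypothesis $N_1$ there
asks that $\eta(\cdot,d)$ be strictly monotone and of class $C^2$ with a
derivative that never vanishes, which implies the first part of
Condition~\ref{C:moment}. Hypothesis $N_2$ is the second part. The further
assumptions that $Y$ is bounded below and that $\Theta_1$ is adapted and
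square integrable can be dropped.

There is a reason to avoid moments of the estimator: the bound
$\E T_n^2=O(1/n)$ used in \cite{Lon} can fail under the hypotheses made there.
Suppose that $Y$ is bounded, so that $|T_{n+1}-T_n|\le b/n$ for a constant
$b$. Let $\mu$ have no atoms, and let $T_1$ be a function of $X_0$ with
$\PP(|T_1|>x)=x^{-3}$ for $x\ge1$. Then $\E T_1^2<\infty$, but
\[
\E T_n^2\ge\PP\bigl(|T_1|>1+b+b\log n\bigr)=(1+b+b\log n)^{-3}.
\]

\section{Examples}\label{S:examples}

We check Condition~\ref{C:moment} for the two models considered in \cite{Lon},
assuming that Condition~\ref{C:process} holds. On $(0,\infty)$ both have a
generator of the form
\[
\sigma_0(\varsigma)h(x)\Bigl(\frac12\frac{d^2}{dx^2}
+\kappa(\lambda)q(x)\frac{d}{dx}\Bigr).
\]
For the constant elasticity of variance process, $h(x)=x^{2\gamma}$ and
$q(x)=x^{1-2\gamma}$. For the Cox--Ingersoll--Ross model, $h(x)=x$ and
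$q(x)=(m-x)/x$. We assume that $\kappa'>0$, $\sigma_0>0$, $\sigma_0'>0$ and
$\liminf_{|\varsigma|\to\infty}|\varsigma|\sigma_0(\varsigma)>0$.

Around each level $d$ choose an interval $U_d=(l,r)$, $0<l<d<r<\infty$, that
contains no other level and no zero of $q$. Let $\nu\le\tau_2$ be the first
exit time from $U_{J_1}$ after $\tau_1$.

\subsection{Exit positions}
To estimate $\lambda$, take $Y=X_\nu$. With $Q(y)=\int_d^yq(z)\,dz$, the scale
function gives $\eta(\lambda,d)=l+(r-l)I_-/(I_-+I_+)$, where
\[
I_-=\int_l^de^{-2\kappa(\lambda)Q(y)}dy,\qquad
I_+=\int_d^re^{-2\kappa(\lambda)Q(y)}dy.
\]
Since $Q$ has opposite signs on the two sides of $d$, the derivatives of $I_-$
and $I_+$ in $\lambda$ have opposite signs. So $\partial\eta/\partial\lambda$
never vanishes. As $Y$ is bounded, Condition~\ref{C:moment} holds, whatever
the value of $\varsigma$.

\subsection{Exit times}
To estimate $\varsigma$ when $\lambda$ is known, take $Y=\nu-\tau_1$. It is
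square integrable because the coefficients are continuous and the diffusion is
nondegenerate on $[l,r]$. The factor $\sigma_0(\varsigma)$ only rescales time,
so $\eta(\varsigma,d)=c_d/\sigma_0(\varsigma)$ with $c_d>0$. This function has
a negative derivative and at most linear growth, and
Condition~\ref{C:moment} holds again.

\section{Conclusion}

Consistency and asymptotic normality of the estimators~(\ref{E:estimator}) are
both inherited from the sample mean of the noise, through
inequality~(\ref{E:basic}). This transfer uses only~(\ref{E:slope})
and~(\ref{E:noise}). It therefore applies to any other sampling scheme whose
noise satisfies~(\ref{E:noise}) and a central limit theorem.

\appendix
\section{Appendix. Proofs}

Besides elementary facts on characteristic functions and convergence in
distribution, the proof of Theorem~\ref{T:main} quotes two laws of large
numbers.
\begin{enumerate}
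\item[(L1)] The averages of centered, uncorrelated random variables with
uniformly bounded variances tend to zero almost surely
\cite[Theorem 5.1.2]{Ch74}.
\item[(L2)] For an irreducible Markov chain on a finite set, with any initial
distribution, the proportion of time spent at a state tends almost surely to
its stationary probability \cite[Theorem 1.10.2]{No}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{T:consistent}]
Put $B_n=|R_n|+C\sum_{k\ge n}|A_k|/k$. Since $|1-a_n|\le C$,
inequality~(\ref{E:basic}) gives
\[
0\le B_{n+1}\le B_n-\frac{a_n|R_n|}{n}\qquad(n\ge C).
\]
So $B_n$ has a finite limit $\ell$, and $\sum_na_n|R_n|/n<\infty$. By the
hypotheses on $A_n$, both $|R_n|$ and $|T_n|$ tend to $\ell$. In particular
$(T_n)$ is bounded, so $\inf_na_n>0$ by~(\ref{E:slope}). Thus
$\sum_n|R_n|/n<\infty$, which forces $\ell=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:linear}]
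By~(\ref{E:noise}), the sum $\sum_n|A_n|/n$ has finite expectation. Hence
Theorem~\ref{T:consistent} applies to almost every path. It gives $T_n\to0$,
and therefore $a_n\to1$.

Fix $0<\varepsilon\le1/4$. There is an almost surely finite random index
$N\ge C$ such that $|1-a_n|\le\varepsilon$, and so $a_n\ge3/4$, for $n\ge N$.
Multiply inequality~(\ref{E:basic}) by $(n+1)^{3/4}$ and use
$(n+1)^{3/4}\le n^{3/4}(1+\frac{3}{4n})$. This gives
\[
(n+1)^{3/4}|R_{n+1}|\le n^{3/4}|R_n|+2\varepsilon\,n^{-1/4}|A_n|
\qquad(n\ge N).
\]
Put $K_\varepsilon=\max_{2\le k\le N}k^{3/4}|R_k|$. Summing and dividing by
$n^{1/4}$, we obtain for every $n\ge2$
\[
\sqrt n\,|R_n|\le\frac{K_\varepsilon}{n^{1/4}}
+\frac{2\varepsilon}{n^{1/4}}\sum_{k=2}^nk^{-1/4}|A_k|.
\]
The first term tends to zero almost surely. The second has expectation at most
$2\varepsilon c\,n^{-1/4}\sum_{k\le n}k^{-3/4}\le8c\varepsilon$. By Markov's
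inequality, $\limsup_n\PP(\sqrt n\,|R_n|>2\delta)\le8c\varepsilon/\delta$ for
each $\delta>0$. Now let $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Under $\PP_d$ the variable $(\eta(\theta^*,d)-Y)/\alpha(d)$ has mean zero and
variance $v_d=\mathrm{Var}_d(Y)/\alpha^2(d)$. Let $\varphi_d$ be its
characteristic function. For $k\ge2$ the variable $\xi_k$ is $\G_{k+1}$
measurable, and the strong Markov property at $\tau_k$ gives
\begin{equation}\label{E:markov}
\E(\xi_k^2\mid\G_k)=v_{J_k},\qquad \E(\xi_k\mid\G_k)=0,\qquad
\E(e^{iu\xi_k}\mid\G_k)=\varphi_{J_k}(u).
\end{equation}
So the $\xi_k$ are centered and uncorrelated, with variances at most
$v=\max_dv_d$. Hence $\E A_n^2\le v(n-2)/(n-1)^2\le v/n$, and $A_n\to0$ almost
surely by (L1). Theorem~\ref{T:linear} now gives $\Theta_n\to\theta^*$ almost
surely and $\sqrt n\,(\Theta_n-\theta^*-A_n)\to0$ in probability. It remains
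to show that $W_n=\sqrt n\,A_{n+1}=n^{-1/2}\sum_{k=2}^n\xi_k$ converges in
distribution to $N(0,\sigma^2)$.

Fix $t\in\R$ and put $\Phi_n=\prod_{k=2}^n\varphi_{J_k}(t/\sqrt n)$. For each
of the finitely many $d$,
\[
\varphi_d(t/\sqrt n)=\exp\Bigl(-\frac{v_dt^2}{2n}+o(1/n)\Bigr),
\]
with a nonrandom error term. Therefore $|1/\Phi_n|$ is bounded by a constant
for large $n$, and $1/\Phi_n\to e^{\sigma^2t^2/2}$ almost surely by (L2).
Conditioning successively on $\G_n,\G_{n-1},\dots,\G_2$ and
using~(\ref{E:markov}), we get $\E(e^{itW_n}/\Phi_n)=1$. By bounded
convergence,
\[
\bigl|e^{\sigma^2t^2/2}\,\E e^{itW_n}-1\bigr|
\le\E\bigl|e^{\sigma^2t^2/2}-1/\Phi_n\bigr|\longrightarrow0.
\]
L\'evy's continuity theorem completes the proof.
\end{proof}

The last proof is the classical one of \cite{Gl,RS}, and it plays no part in
the three above.

\begin{proof}[Proof of Proposition~\ref{P:repair}]
Write $T_n=\Theta_n-\theta^*$ and $g_n=g(\Theta_n,J_n)\ge0$. By (a) and
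induction each $T_n$ is square integrable, and expanding the square gives
\[
\E(1+T_{n+1}^2\mid\G_n)\le(1+K\gamma_n^2)(1+T_n^2)-2\gamma_ng_n.
\]
Hence $M_n=(1+T_n^2)\prod_{k\ge n}(1+K\gamma_k^2)$ satisfies
$\E(M_{n+1}\mid\G_n)\le M_n-2\gamma_ng_n$. A nonnegative supermartingale
converges almost surely, so $|T_n|$ has an almost sure limit $\ell$. Taking
expectations also shows that $\sum_n\gamma_n\E g_n<\infty$, so
$\liminf_k\E g_{n_k}=0$ by (c). For large $k$ the hypothesis gives
$\E g_{n_k}\ge\delta\,\PP(|T_{n_k}|\ge\varepsilon)$. By Fatou's lemma,
$\PP(\ell>\varepsilon)\le\liminf_k\PP(|T_{n_k}|\ge\varepsilon)=0$ for every
$\varepsilon>0$.
\end{proof}

\end{document}
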